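# The Cost of Fast Random Triggering and Attacks in Linear Singular Networked Cascade Control Systems: Three Delays versus Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the variances of the Bernoulli variables that model mixed triggering and cyber attacks really degrade a singular networked cascade control system (NCCS). The question is answered for linear loops with constant delays, in the limit of fast resampling of these variables. The limiting mean-square growth rate is computed exactly. If the network carries only the primary state, the variances affect neither this rate nor, for a stable loop, the limiting dissipativity index. If it also carries an algebraic variable, the answer depends on the dimension $r$ of the rational span of the delays. For almost every choice of mean coefficients, a small variance $\nu$ raises the growth rate of the algebraic loop by order $\nu$ if $r=1$, by order $\nu^2$ if $r=2$, by $e^{-\Theta(1/\nu)}$ if $r=3$, and not at all if $r\ge4$. A cascade with four delays is solved explicitly for each of the four ranks.

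## I. INTRODUCTION

A singular NCCS has two nested feedback loops, a communication network, and a secondary plant with algebraic constraints [2]. Murugesan and Liu [1] added two Bernoulli variables to this model. One selects a time-triggered or an event-triggered channel, and the other decides whether an attacker replaces the packet. Their closed loop has four delays: one in the plant, one in each channel, and one in the attack. They gave matrix inequalities sufficient for admissibility and dissipativity, in which the two variances appear as penalty terms. We ask whether this penalty belongs to the system or only to the inequalities.

Exact mean-square tests based on a spectral radius are well established for multiplicative noise [3], [4]. Recently, such tests were obtained for Itô delay equations [5], [6], and operator Lyapunov conditions were given for Markov-switched neutral equations [6]. We use the covariance feedback idea of these works. Rapidly resampled bounded coefficients differ from Itô noise, however: an integrator averages them out, while an algebraic equation passes them on. For deterministic difference equations, the role of rational relations among the delays is described by the Hale–Silkowski theorem [7] and its extension to arbitrary switching [8].

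One special case of our problem is known in another language. A scalar algebraic loop with positive coefficients, a common random factor and $r$ rationally independent delays is the recursion for a directed polymer in dimension $r-1$. The four regimes of its second moment are classical [9]–[11]. A related link between one noisy delay equation and surface growth was observed in [12]. The polymer arguments use positivity to produce a random walk, which a general matrix loop does not provide.

Without positivity, the problem concerns the zeros of a determinant on the boundary of a polydisc. Drapatz [13] showed that in two variables such a zero prevents the Taylor coefficients of the reciprocal from being square summable. Nondegeneracy of these zeros is a standard hypothesis in multivariate asymptotics. It is known under positivity assumptions [14], and generically for a prescribed direction of coefficients [15]. Here it is needed for determinants, at a boundary point prescribed by the delays.

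The contributions are as follows.

(i) For linear singular delay systems with an impulse-free undelayed part, the fast-resampling limit of the mean-square growth rate is determined for arbitrary constant delays and bounded random delayed coefficients.

(ii) For the wiring of [1], in its linear regime, the variance penalty is shown to vanish in this limit.

(iii) When the randomness enters the algebraic loop, the order of the penalty is found in every matrix dimension and every rank, for almost all mean coefficients and with no sign condition. The penalty first disappears at rank four, the number of delays in [1].

## II. PRELIMINARIES AND PROBLEM FORMULATION

Throughout, $|\cdot|$ is the Euclidean or Frobenius norm, exponentials of vectors are taken entrywise, and $c,C$ denote positive constants.

### A. Cascade Control System

The two plants are

$$
\begin{aligned}
\dot x_1&=A_1x_1+B_1y_2, & y_1&=C_1x_1+D_1w,\\
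\mathcal E\dot x_2&=A_2x_2+A_3x_2(t-\theta)+B_2u_2+B_3w, & y_2&=C_2x_2+D_2w .
\end{aligned}\tag{1}
$$

With $x=(x_1,x_2)$ and $F=\operatorname{diag}(F_1,F_2)$, the controller is

$$
\begin{aligned}
u_2&=\mathcal K_2x_2+\mathbb G\,[\mathcal K_1\ \ \mathcal K_3]\,\hat x,\\
\hat x&=(1-\beta)\big[\alpha\,x(t-\zeta)+(1-\alpha)\,x(t-d)\big]+\beta\,Fx(t-\tau).
\end{aligned}\tag{2}
$$

Here $\mathbb G$ is a constant fault matrix. The Bernoulli variables $\alpha,\beta$ have means $\bar\alpha,\bar\beta$. They are drawn independently at the times $kh$ and held on $[kh,(k+1)h)$.

The choice $\mathcal K_3=0$ gives the loop of [1] in its *linear regime*: constant positive delays, inactive saturation, no triggering error and a linear attack. A gain $\mathcal K_3\ne0$ lets the secondary sensor use the network too. The period $h$ governs only the Bernoulli variables, and the sampling of signals is not modeled.

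Assume that $(\mathcal E,A_2+B_2\mathcal K_2)$ is regular and impulse free. In Weierstrass coordinates, after merging equal delays, the loop becomes

$$
E\dot x=\mathcal A_0x+\sum_{j=1}^m\mathcal A_j(t)\,x(t-\tau_j)+\mathcal Bw,\qquad y_1=\mathcal CEx+D_1w, \tag{3}
$$

with $E=\operatorname{diag}(I,0_q)$, $\mathcal A_0=\operatorname{diag}(A,-I_q)$, $q\ge1$, and $0<\tau_1<\dots<\tau_m$.

### B. Problem formulation

We study (3) in general. The tuple $(\mathcal A_j(t))_j$ is constant on each interval $[kh,(k+1)h)$. Its values on these intervals are independent, with a common bounded law that does not depend on $h$. We take $h\le\tau_1$. An initial datum $\phi$ consists of $Ex(0)$ and an $L_2$ history, and determines a unique solution by the method of steps.

Write $\mathcal A_j=\bar{\mathcal A}_j+\tilde{\mathcal A}_j$ with $\bar{\mathcal A}_j=\mathbb E\mathcal A_j$. The *mean system* has coefficients $\bar{\mathcal A}_j$ and characteristic matrix

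$$\Delta(s)=sE-\mathcal A_0-\sum_j\bar{\mathcal A}_je^{-s\tau_j}.$$

Let $\bar\lambda\in[-\infty,\infty)$ be the supremum of the real parts of the zeros of $\det\Delta$.

**Definition 2.1.** The *growth rate* $\Lambda(h)$ is the infimum of those $\lambda$ for which, with $w=0$ and some $C$,

$$\mathbb E\int_0^\infty e^{-2\lambda t}|x(t)|^2dt\le C\|\phi\|^2\quad\text{for all }\phi .$$

The system is *mean-square stable* if $\Lambda(h)<0$. Given $(\mathcal Q,\mathcal S,\mathcal R)$, the *dissipativity index* $\gamma(h)$ is the supremum of those $\gamma$ for which

$$\mathbb E\int_0^T\big(y_1^T\mathcal Qy_1+2y_1^T\mathcal Sw+w^T\mathcal Rw\big)dt\ge\gamma\int_0^T|w|^2dt$$

for $\phi=0$, all $T$ and all deterministic $w\in L_2$. The index of the mean system is $\bar\gamma$.

**Lemma 2.2** [8, Prop. 3.9]. Let $r$ be the dimension over $\mathbb Q$ of the span of the delays, called their *rank*. There are $\ell\in(0,\infty)^r$ with rationally independent entries and $n_1,\dots,n_m\in\mathbb N_0^r$ spanning $\mathbb R^r$ such that $\tau_j=n_j\cdot\ell$.

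Let $\bar N_j$ and $\tilde N_j$ be the lower right $q\times q$ blocks of $\bar{\mathcal A}_j$ and $\tilde{\mathcal A}_j$. They form the *algebraic loop*, which feeds the algebraic variables back to themselves. For $z\in\mathbb C^r$ put

$$P(z)=I-\sum_j\bar N_jz^{n_j},\qquad p=\det P,\qquad \tilde N(z)=\sum_j\tilde N_jz^{n_j},$$

and expand $P^{-1}=\sum_nG_nz^n$ and $\tilde NP^{-1}=\sum_nH_nz^n$. Let $\lambda_{\rm alg}$ be the supremum of the real parts of the zeros of $s\mapsto p(e^{-s\ell})$.

**Lemma 2.3** [16, §4.18]. Let $\mathcal W_\lambda$ be the convolution algebra of measures $\mu$ on $[0,\infty)$ that have no singular continuous part and satisfy $\int e^{-\lambda t}d|\mu|<\infty$. A square matrix over $\mathcal W_\lambda$ is invertible if and only if the determinant of its Laplace transform is bounded away from zero on $\operatorname{Re}s\ge\lambda$.

The following consequence is proved in Appendix A.

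**Lemma 2.4.** We have $\lambda_{\rm alg}\le\bar\lambda$, and $\sum_n|G_n|e^{-\lambda n\cdot\ell}<\infty$ for $\lambda>\lambda_{\rm alg}$. For $\lambda>\bar\lambda$, the matrix $\Delta^{-1}$ is the transform of a matrix $R$ over $\mathcal W_\lambda$ with atomic part $\sum_n\operatorname{diag}(0,G_n)\delta_{n\cdot\ell}$. Moreover, $e^{-\lambda t}ER$ and $e^{-\lambda t}RE$ are $L_2$ functions.

For $\lambda>\lambda_{\rm alg}$, let $\rho(\lambda)$ be the spectral radius of the map

$$\mathcal L_\lambda(V)=\sum_ne^{-2\lambda n\cdot\ell}\,\mathbb E\,H_nVH_n^T\tag{4}$$

on $q\times q$ matrices. This map preserves positive semidefiniteness, so $\rho(\lambda)=\lim_k(\operatorname{tr}\mathcal L_\lambda^k(I))^{1/k}$. The function $\rho$ is continuous. Since $H_n=0$ for $n\cdot\ell<\tau_1$, it satisfies $\rho(\lambda+\eta)\le e^{-2\eta\tau_1}\rho(\lambda)$ for $\eta>0$. Define

$$\Lambda_{\rm alg}=\inf\{\lambda>\lambda_{\rm alg}:\rho(\lambda)<1\}.$$

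**Definition 2.5.** Suppose $\lambda_{\rm alg}>-\infty$. A *critical zero* is a zero $z$ of $p$ with $|z_l|=e^{-\lambda_{\rm alg}\ell_l}$ for all $l$. One exists by compactness. The randomness is *visible* if, at some critical zero, $\operatorname{tr}\big(\tilde N(z)\operatorname{adj}P(z)\big)$ is not almost surely zero.

Visibility says that the randomness changes the determinant to first order at that zero.

## III. MAIN RESULTS

We first identify the limit of fast resampling.

**Theorem 3.1.** For system (3),

$$\lim_{h\to0}\Lambda(h)=\Lambda_*:=\max\{\bar\lambda,\Lambda_{\rm alg}\}.\tag{5}$$

In particular, if $\bar\lambda<0$, the system is mean-square stable for all small $h$ when $\rho(0)<1$, and unstable for all small $h$ when $\rho(0)>1$. If $\Lambda_*<0$, then $\gamma(h)=\bar\gamma+O(h)$.

*Proof.* See Appendix B. ∎

**Corollary 3.2.** For the cascade (1), (2) with $\mathcal K_3=0$, we have $\Lambda(h)\to\bar\lambda$. If $\bar\lambda<0$, then $\gamma(h)=\bar\gamma+O(h)$.

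*Proof.* The random terms involve only $x_1$, which vanishes on $\ker E$. Hence all $\tilde N_j$ vanish, $\rho\equiv0$, and $\Lambda_{\rm alg}=\lambda_{\rm alg}\le\bar\lambda$. ∎

Next, we measure the penalty when the randomness does reach the algebraic loop. Replace $\tilde N_j$ by $\sqrt\nu\,\tilde N_j$, keep the means fixed, and put

$$\delta(\nu)=\Lambda_{\rm alg}-\lambda_{\rm alg}.$$

By (5), $0\le\Lambda_*-\bar\lambda\le\delta(\nu)$, with equality on the right when $\bar\lambda=\lambda_{\rm alg}$.

**Theorem 3.3.** Fix $q$ and delays of rank $r$. Below, "almost every" refers to Lebesgue measure on the real tuples $\bar N=(\bar N_1,\dots,\bar N_m)$, and the constants depend on $\bar N$ and on the law of $(\tilde N_j)$.

(a) Whenever the randomness is visible and $\nu$ is small, $\delta(\nu)$ is at least $c\nu$, $c\nu^2$, $e^{-C/\nu}$ for $r=1,2,3$, respectively.

(b) For almost every $\bar N$, we have $\lambda_{\rm alg}>-\infty$ and the following holds for every law. For small $\nu$, $\delta(\nu)$ is at most $C\nu$, $C\nu^2$, $e^{-c/\nu}$ for $r=1,2,3$, respectively. For $r\ge4$, the sum $J_*=\sum_n|G_n|^2e^{-2\lambda_{\rm alg}n\cdot\ell}$ is finite, and

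$$\delta(\nu)=0\quad\text{whenever}\quad \nu\,J_*\,\mathbb E\Big(\sum_je^{-\lambda_{\rm alg}\tau_j}|\tilde N_j|\Big)^2<1.\tag{6}$$

(c) If $(\tilde N_j)$ is not almost surely zero, the randomness is visible for almost every $\bar N$.

Thus, for each nonzero law and almost every $\bar N$, as $\nu\to0$:

| rank $r$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| $\delta(\nu)$ | $\Theta(\nu)$ | $\Theta(\nu^2)$ | $e^{-\Theta(1/\nu)}$ | $0$ for small $\nu$ |

*Proof.* Let $\rho$ refer to $\nu=1$, so that $\delta(\nu)=\inf\{\eta>0:\nu\rho(\lambda_{\rm alg}+\eta)<1\}$. Put $\lambda=\lambda_{\rm alg}+\eta$, and let $\int_\eta$ denote the average over the torus $|z_l|=e^{-\lambda\ell_l}$.

As an operator on a space of dimension $q^2$, the map $V\mapsto HVH^T$ has trace $(\operatorname{tr}H)^2$ and norm at most $|H|^2$. Applying Parseval's identity to (4) therefore gives

$$
\frac1{q^2}\int_\eta\frac{\mathbb E|\operatorname{tr}(\tilde N\operatorname{adj}P)|^2}{|p|^2}\ \le\ \rho(\lambda)\ \le\ \mathbb E\Big(\sum_je^{-\lambda\tau_j}|\tilde N_j|\Big)^2\int_\eta|P^{-1}|^2 .\tag{7}
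$$

Define

$$\Phi_1(\eta)=\eta^{-1},\quad\Phi_2(\eta)=\eta^{-1/2},\quad\Phi_3(\eta)=\log(1/\eta),\quad\Phi_r(\eta)=1\ \ (r\ge4).$$

Under visibility, the numerator on the left of (7) is bounded below near a critical zero. Lemma 6.1(i) then gives $\rho(\lambda)\ge c\,\Phi_r(\eta)$ for small $\eta$. This proves (a).

By Lemma 6.3, for almost every $\bar N$ all critical zeros are nondegenerate in the sense of Appendix C. Lemma 6.1(ii) then gives

$$\sum_n|G_n|^2e^{-2\lambda n\cdot\ell}=\int_\eta|P^{-1}|^2\le C\int_\eta|p|^{-2}\le C\,\Phi_r(\eta).$$

For $r\le3$, this and (7) give the upper bounds. For $r\ge4$, monotone convergence gives $J_*<\infty$. The condition in (6) then implies $\nu\rho(\lambda)<1$ for every $\lambda>\lambda_{\rm alg}$, so $\delta(\nu)=0$. This proves (b).

Part (c) is the second assertion of Lemma 6.3. ∎

*Remark 3.4.* For $q=1$ and four distinct delays, the cascades (1), (2) realize an open set of tuples $\bar N$. For $q>1$ they realize a special family, about which the almost-everywhere statements make no claim. Theorem 3.1 and part (a) apply to that family as well.

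*Remark 3.5.* The test $\rho(0)<1$ does not need exact rational independence. Suppose the delays are rationally independent and $\lambda_{\rm alg}<0$, and take $\ell=(\tau_j)$. For another delay vector $\ell'$, the coefficients in (4) are obtained by adding those $H_n$ that have equal $n\cdot\ell'$. The series $\sum|H_n|$ converges uniformly in the sample, and no two indices in a fixed finite set are merged when $\ell'$ is close to $\ell$. Hence $\rho(0)$ is continuous in the delays at $\ell$.

## IV. NUMERICAL EXAMPLE

Consider the cascade

$$\dot x_1=-x_1+x_2,\qquad 0=\tfrac\kappa4x_2(t-\theta)+u_2,\qquad u_2=-x_2+\tfrac{7\kappa}{12}\hat x_2,$$

with $\kappa>0$, $\bar\alpha=1/2$, $\bar\beta=1/7$ and $F_2=3$. Each of the four delayed terms has mean coefficient $\kappa/4$. Whatever the delays are, the mean system is therefore stable exactly when $\kappa<1$, which we now assume.

Let $z_\theta,z_\zeta,z_d,z_\tau$ be the monomials attached to the delays, so that $p=1-\frac\kappa4(z_\theta+z_\zeta+z_d+z_\tau)$. Integrals below are averages over the unit torus, and $J=\int|p|^{-2}$. Exactly one network channel is active at a time, so on this torus

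$$\mathbb E|\tilde N|^2=\tfrac{35}{48}\kappa^2-\big|1-\tfrac\kappa4z_\theta-p\big|^2 .$$

In each case below the four monomials play symmetric roles. Hence $\int p/|p|^2=1$ gives $\kappa\int z_\theta/|p|^2=J-1$. Since $(1-\frac\kappa4z_\theta)/p$ has constant term $1$, we obtain

$$\rho(0)=\tfrac{35}{48}\kappa^2J-\Big[\big(1+\tfrac{\kappa^2}{16}\big)J-\tfrac12(J-1)-1\Big]=\frac12+\frac{4\kappa^2-3}{6}\,J .$$

Thus $\Lambda_*<0$ if and only if $(4\kappa^2-3)J<3$.

**Case 1:** All delays are equal, so $r=1$. Then $J=(1-\kappa^2)^{-1}$, and the condition is $\kappa<\sqrt{6/7}\approx0.9258$.

**Case 2:** $\theta=\tau$ and $\zeta=d$ with irrational ratio, so $r=2$. Then $J=(1-\kappa^2)^{-1/2}$, and the condition is $\kappa<\sqrt{15}/4\approx0.9682$.

**Case 3:** $\theta+\zeta=d+\tau$ and $r=3$. The four monomials sum to $z_\theta(1+z_d/z_\theta)(1+z_\tau/z_\theta)$, so $J=\sum_k\binom{2k}{k}^2(\kappa/4)^{2k}$. This diverges as $\kappa\to1$, so the threshold is strictly below $1$. Numerically it is $0.9994$.

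**Case 4:** The delays are rationally independent, so $r=4$. As $\kappa\to1$, $J$ increases to $4/3$ times Watson's Green function of the face-centered cubic walk [19], that is, to

$$\frac{3\,\Gamma(1/3)^6}{2^{8/3}\pi^4}\approx1.7929<3 .$$

The condition holds for every $\kappa<1$. The random loop keeps the entire stability range of the mean system.

## V. CONCLUSIONS

For linear singular NCCSs with constant delays and fast resampling, variance matters only through the algebraic loop. It has no cost when the network carries only the primary state. For almost all mean coefficients, a small variance in the algebraic loop raises that loop's growth rate if and only if the delays have rank at most three. The borderline $\rho(0)=1$, active saturation, nonzero triggering errors and time-varying delays are not covered.

## VI. APPENDIX

### A. Proof of Lemma 2.4

Choose $\lambda'\in(\bar\lambda,\lambda)$ and $b<\lambda'$, and put $T(s)=\operatorname{diag}((s-b)^{-1}I,I_q)$. Both $T\Delta$ and $\Delta T$ are transforms of matrices over $\mathcal W_{\lambda'}$. Their common determinant is bounded and zero-free on $\operatorname{Re}s>\lambda'$, and tends to $1$ uniformly as $\operatorname{Re}s\to\infty$.

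This determinant is bounded away from zero on $\operatorname{Re}s\ge\lambda$. Otherwise, by Montel's theorem, a sequence of its vertical translates would converge to a function that has a zero but is not identically zero, contradicting Hurwitz's theorem.

By Lemma 2.3, both matrices are invertible over $\mathcal W_\lambda$, so $R$ exists. The identities

$$\Delta^{-1}E=(s-b)^{-1}(T\Delta)^{-1}E,\qquad E\Delta^{-1}=(s-b)^{-1}E(\Delta T)^{-1}$$

and Young's inequality give the $L_2$ statements. They also show that only the lower right block of $R$ has atoms.

Taking atomic parts in the lower right block of $\Delta\Delta^{-1}=I$ identifies the atomic part of that block with the convolution inverse of $I\delta_0-\sum_j\bar N_j\delta_{\tau_j}$. This inverse is $\sum_nG_n\delta_{n\cdot\ell}$. The points $n\cdot\ell$ are distinct, so $\sum|G_n|e^{-\lambda n\cdot\ell}<\infty$, and hence $\lambda_{\rm alg}\le\bar\lambda$. Applying the same argument to the algebraic loop alone gives summability for all $\lambda>\lambda_{\rm alg}$. ∎

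### B. Proof of Theorem 3.1

Let $\lambda>\bar\lambda$, and extend all histories by zero. For a function $f$ put

$$\mathcal M(f)=\int_{\mathbb R}e^{-2\lambda t}ff^Tdt,\qquad\|f\|_\lambda^2=\operatorname{tr}\mathcal M(f),\qquad\mathcal T(f)=\mathbb E'\mathcal M\Big(\sum_j\tilde{\mathcal A}'_jf(\cdot-\tau_j)\Big).$$

Here $(\tilde{\mathcal A}'_j)$ is one independent sample, constant in time, and $\mathbb E'$ averages over it.

Define $\hat{\mathcal L}_\lambda$ by (4) with $H_n$ replaced by $\hat H_n=\sum_j\tilde{\mathcal A}'_j\operatorname{diag}(0,G_{n-n_j})$, where $G_n=0$ outside $\mathbb N_0^r$. Then $\hat{\mathcal L}_\lambda(V)$ depends only on the lower right block $V_{22}$, and its own lower right block is $\mathcal L_\lambda(V_{22})$. So $\hat{\mathcal L}_\lambda$ also has spectral radius $\rho(\lambda)$.

*Step 1: short pulses.* There is $\varepsilon(h)\to0$ such that, for every $f$ supported in an interval of length $h$,

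$$\big|\mathcal T(R*f)-\hat{\mathcal L}_\lambda(\mathcal M(f))\big|\le\varepsilon(h)\|f\|_\lambda^2.\tag{8}$$

To see this, fix $\epsilon>0$. By Lemma 2.4, the measure $e^{-\lambda t}\sum_j\tilde{\mathcal A}'_jR(\cdot-\tau_j)$ splits, uniformly in the sample, into three parts:

- the atoms $e^{-\lambda n\cdot\ell}\hat H_n\delta_{n\cdot\ell}$, with $n$ in a fixed finite set;
- a density of $L_2$ norm at most $C_\epsilon$;
- a remainder of total variation at most $\epsilon$, which contains the other atoms.

For small $h$, the first part produces disjointly supported translates of $e^{-\lambda t}f$. Their contribution is exactly the corresponding partial sum of $\hat{\mathcal L}_\lambda(\mathcal M(f))$. By Young's inequality, the other two parts produce a function of $L_2$ norm at most $(C_\epsilon\sqrt h+\epsilon)\|f\|_\lambda$. Letting $h\to0$ and then $\epsilon\to0$ gives (8).

*Step 2: covariance balance.* Let $\bar x$ solve the mean system with the same data. Let $f_k$ be the restriction of $\sum_j\tilde{\mathcal A}_j(t)x(t-\tau_j)$ to $[kh,(k+1)h)$. Then

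$$x=\bar x+\sum_{k\ge0}R*f_k .$$

Since $h\le\tau_1$, the delayed states in $f_k$ depend only on earlier samples. So the $f_k$ are martingale differences, the terms of this sum are uncorrelated, and $\mathbb Ex=\bar x$. For the same reason, the current sample may be replaced by $(\tilde{\mathcal A}_j')$ when computing $\mathbb Ef_k(t)f_k(t)^T$. Integrating in $t$ gives

$$V_K:=\sum_{0\le k<K}\mathbb E\mathcal M(f_k)\ \preceq\ \mathcal T(\bar x)+\sum_{0\le k<K}\mathbb E\,\mathcal T(R*f_k).\tag{9}$$

The inequality arises only from extending the integration from $[0,Kh)$ to $\mathbb R$. Hence equality holds for $K=\infty$ if $V_\infty$ is finite and the history vanishes for $t<-h$.

*Step 3: upper bound.* Let $\lambda>\Lambda_*$, so that $\rho(\lambda)<1$. The matrix $Y=\sum_{k\ge0}(\hat{\mathcal L}_\lambda^*)^k(I)\succ0$ satisfies $Y=I+\hat{\mathcal L}_\lambda^*(Y)$. Pairing (9) with $Y$ and using (8) gives

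$$\big(1-\varepsilon(h)\operatorname{tr}Y\big)\operatorname{tr}V_K\le\operatorname{tr}\big(Y\mathcal T(\bar x)\big).$$

For small $h$ it follows that

$$\operatorname{tr}V_\infty\le C\|\bar x\|_\lambda^2,\qquad\mathbb E\|x\|_\lambda^2\le C\|\bar x\|_\lambda^2,\tag{10}$$

with $C$ independent of $h$. For $w=0$ and $t\ge0$, $\bar x$ is the sum of $REx(0)$ and the convolution of $R$ with a compactly supported $L_2$ function formed from the history. So $\|\bar x\|_\lambda\le C\|\phi\|$ by Lemma 2.4. Hence $\limsup\Lambda(h)\le\Lambda_*$.

*Step 4: lower bound.* Each zero $s$ of $\det\Delta$ gives an exponential solution of the mean system. Since $\mathbb Ex=\bar x$, Jensen's inequality gives $\Lambda(h)\ge\bar\lambda$.

It remains to treat the case $\Lambda_*>\bar\lambda$, in which $\rho(\Lambda_*)=1$. Suppose that $\Lambda(h)<\lambda'$ along a sequence $h\to0$, where $\bar\lambda<\lambda'<\Lambda_*$. The function $\det(I-\hat{\mathcal L}_\lambda)$ is analytic in $\lambda$ and tends to $1$ as $\lambda\to\infty$. After increasing $\lambda'$ slightly, we may therefore assume that $I-\hat{\mathcal L}_{\lambda'}$ is invertible.

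For each of the $q$ algebraic unit vectors $e$, take $Ex(0)=0$ and the history $f_{-1}=h^{-1/2}e\,\mathbf 1_{[-h,0)}$. Then $\bar x=R*f_{-1}$. Let $V(\lambda)$ be the sum of $\sum_{k\ge-1}\mathbb E\mathcal M(f_k)$ over these $q$ solutions. It is finite for $\lambda\ge\lambda'$. By (8) and the equality case of (9), for $\lambda\in\{\lambda',\Lambda_*\}$,

$$V(\lambda)=(1+o(1))(I-E)+\hat{\mathcal L}_\lambda(V(\lambda))+o(1)\operatorname{tr}V(\lambda).$$

At $\lambda'$, invertibility shows that $V(\lambda')$ stays bounded as $h\to0$. So does $V(\Lambda_*)\preceq e^{2(\Lambda_*-\lambda')h}V(\lambda')$. A limit point $V\succeq0$ of $V(\Lambda_*)$ satisfies

$$V_{22}=I+\mathcal L_{\Lambda_*}(V_{22}).$$

Iteration gives $\sum_k\mathcal L_{\Lambda_*}^k(I)\preceq V_{22}$. Hence $\mathcal L_{\Lambda_*}^k\to0$, contradicting $\rho(\Lambda_*)=1$. This proves (5), and the stability statement follows from the continuity and monotonicity of $\rho$.

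*Step 5: dissipativity.* Let $\Lambda_*<0$, $\lambda=0$ and $\phi=0$. By causality we may take $w=0$ after time $T$. Then $\bar x=R*\mathcal Bw$. Orthogonality, Young's inequality and (10) give

$$\mathbb E\|y_1-\mathbb Ey_1\|_{L_2}^2\le C\|ER\|_{L_2}^2\sum_k\mathbb E\|f_k\|_{L_1}^2\le Ch\operatorname{tr}V_\infty\le Ch\|w\|_{L_2}^2 .$$

The expected integral in Definition 2.1 differs from that of the mean system by at most $|\mathcal Q|$ times this quantity. Hence $|\gamma(h)-\bar\gamma|\le Ch$. ∎

### C. Lemmas for Theorem 3.3

Let $p$ be nonconstant, which by Lemma 2.4 is equivalent to $\lambda_{\rm alg}>-\infty$. Identify $\ell^\perp$ with $\mathbb R^{r-1}$, and put $\hat p(s,v)=p(e^{v-s\ell})$ for $s\in\mathbb C$ and $v\in\mathbb C^{r-1}$.

For $a\in\ell^\perp$, let $\varphi(a)$ be the infimum of those $\sigma$ for which $p$ has no zero in the closed polydisc of radii $e^{a-\sigma\ell}$. The domain of convergence of the Taylor series of $1/p$ is logarithmically convex, so $\varphi$ is a finite convex function. Lemma 2.4 gives $\varphi(0)=\lambda_{\rm alg}$. By definition,

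$$\hat p(s,v)\ne0\quad\text{if}\quad\operatorname{Re}s>\varphi(\operatorname{Re}v).\tag{11}$$

A *boundary zero over $a$* is a zero with $\operatorname{Re}v=a$ and $\operatorname{Re}s=\varphi(a)$. The critical zeros are the boundary zeros over $0$. A boundary zero is *nondegenerate* if $\partial_s\hat p\ne0$ there and the local root $s=\psi(v)$ satisfies $\operatorname{Re}\psi''\succ0$ at that point.

**Lemma 6.1.** For small $\eta>0$:

(i) any fixed neighborhood of a critical zero contributes at least $c\,\Phi_r(\eta)$ to $\int_\eta|p|^{-2}$;

(ii) if all critical zeros are nondegenerate, then $\int_\eta|p|^{-2}\le C\,\Phi_r(\eta)$.

*Proof.* Near a critical zero $(s_0,v_0)$, parametrize the torus by $(s_0+\eta+i\omega,\,v_0+ib)$, with $\omega\in\mathbb R$ and $b\in\mathbb R^{r-1}$. For fixed $\epsilon>0$,

$$\int_{|b|<\epsilon}\frac{db}{\eta+|b|^2}\asymp\Phi_r(\eta).\tag{12}$$

(i) Let $L(s,v)=c_0s+c_1\cdot v$ be the linear part of $\hat p$ at the zero, and suppose first that $L\not\equiv0$. Since $\varphi$ is locally Lipschitz, (11) and Hurwitz's theorem, applied to $t^{-1}\hat p(s_0+ts,v_0+tv)$ as $t\downarrow0$, show that $L$ has no zero in a cone $\operatorname{Re}s>C|\operatorname{Re}v|$. Taking $v=0$ gives $c_0\ne0$. Taking $v=\pm ib$ shows that $c_1/c_0$ is real.

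In all cases, therefore, $L=c_0(s-k\cdot v)$ with $k$ real. It follows that $|\hat p|\le C(\eta+|b|^2)$ wherever $|\omega-k\cdot b|\le\eta+|b|^2$. Integrate over this set and use (12).

(ii) By (11), $b\mapsto\operatorname{Re}\psi(v_0+ib)$ has a local maximum at $0$, with Hessian $-\operatorname{Re}\psi''\prec0$. Hence, near the zero,

$$|\hat p|^2\ge c\Big[(\eta+|b|^2)^2+\big(\omega+\operatorname{Im}s_0-\operatorname{Im}\psi(v_0+ib)\big)^2\Big].$$

Integrating $|\hat p|^{-2}$ in $\omega$ gives at most $C/(\eta+|b|^2)$. Now use (12) and the compactness of the torus. ∎

**Lemma 6.2.** Suppose that $p$ is square-free, that the exponents of each irreducible factor of $p$ span $\mathbb R^r$, and that $g$ is a polynomial coprime to $p$. Then for almost every $a\in\ell^\perp$, every boundary zero over $a$ is nondegenerate and is not a zero of $g$.

*Proof.* For $r=1$ this is immediate, so let $r\ge2$. We use two facts from [17]. A semialgebraic set is a finite union of analytic manifolds. A semialgebraic surjection has a right inverse that is analytic on the pieces of some such partition.

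Call a boundary zero *bad* if it violates the conclusion. In the variable $z=e^{v-s\ell}$, the bad zeros form a semialgebraic set. Indeed, the radii of zero-free polydiscs form a semialgebraic set, and $\partial_s\hat p$ and $\psi''$ are rational in $z$. If the image of the bad set under $z\mapsto(|z_l|)_l$ has dimension below $r-1$, we are done.

Otherwise, that image contains an analytic hypersurface carrying an analytic right inverse. In logarithmic coordinates, this hypersurface lies in the graph of the locally Lipschitz function $\varphi$. We thus obtain a ball $U\subset\ell^\perp$ on which $\varphi$ is analytic, and an analytic family $(s(a),v(a))$ of bad zeros over $a\in U$. Shrink $U$ so that $M=\varphi''\succeq0$ has constant rank. We derive a contradiction in four steps.

*Step 1: tangent directions.* Let $L$ be the lowest-order homogeneous term of $\hat p$ at $(s(a),v(a))$. By (11) and Hurwitz's theorem, $L$ has no zero in the half-space $\operatorname{Re}(\dot s-\varphi'(a)\cdot\dot v)>0$. Its zero set is invariant under complex scaling, and so lies in the hyperplane $\dot s=\varphi'(a)\cdot\dot v$.

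Tangent vectors to our family are zeros of $L$. Hence $ds=\varphi'\cdot dv$ on $U$. Equality of mixed partial derivatives shows that $Mv'$ is symmetric. Since $\operatorname{Re}v'=I$,

$$Mv'=M+iS\quad\text{with $S$ real symmetric}.\tag{13}$$

If $(M+iS)\xi=0$, then $\xi^*M\xi=0$, so $M\xi=0$. Thus $Mv'$ has the same rank and range as $M$, which means that

$$\operatorname{ran}v'+\ker M=\mathbb C^{r-1}.\tag{14}$$

*Step 2: flat directions.* The level set of $\varphi'$ through $a$ is convex. By constant rank, it is also a manifold with tangent space $\ker M(a)$. So $\varphi$ is affine on $a+\ker M(a)$ near $a$. By (11), the function

$$\xi\mapsto\hat p\big(s(a)+\eta+\varphi'(a)\cdot\xi,\ v(a)+\xi\big),\qquad\xi\in\ker M(a)\subset\mathbb C^{r-1},$$

is zero-free on a neighborhood of $0$ that does not depend on $\eta>0$. Its limit as $\eta\to0$ vanishes at $0$, and therefore vanishes identically by Hurwitz's theorem.

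Let $\Pi(a)$ be the orthogonal projection onto $\ker M(a)$. We have shown that $\hat p$ vanishes on the image of the analytic map

$$\Psi(a,\xi)=\big(s(a)+\varphi'(a)\cdot\Pi(a)\xi,\ v(a)+\Pi(a)\xi\big),\qquad(a,\xi)\in U\times\mathbb R^{r-1}.$$

The domain is connected, so a single irreducible factor $p_1$ of $p$ vanishes on this image. By (14), the holomorphic extension of $\Psi$ has rank at least $r-1$ at $(a,0)$, so its image contains a complex manifold of dimension $r-1$. Consequently,

$$\text{every polynomial in $z$ that vanishes on the image of $\Psi$ is divisible by $p_1$.}\tag{15}$$

*Step 3: $M$ is positive definite.* Suppose not. For each $a$, choose a real $\xi_0\ne0$ in $\ker M(a)$ and put $u=\xi_0-(\varphi'(a)\cdot\xi_0)\ell\ne0$. If $z$ corresponds to $\Psi(a,\xi)$, then $p_1(ze^{tu})=0$ for all real $t$. Hence the terms of $p_1$ whose exponents are orthogonal to $u$ sum to zero at $z$.

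This subsum is nonempty, because it contains the constant term. It is proper, because the exponents span $\mathbb R^r$. By (15), $p_1$ divides the product of all its nonempty proper subsums, and hence one of them. This is impossible: a subsum has degree at most $\deg p_1$ and is not a constant multiple of $p_1$. Therefore $M\succ0$, and $\Psi(a,\xi)=(s(a),v(a))$.

*Step 4: some member of the family is not bad.* In the variable $z$, we have $\partial_s=-\sum_l\ell_lz_l\partial_{z_l}$. The polynomial $\partial_sp_1$ is nonzero, has degree at most $\deg p_1$, and has no constant term. So $p_1$ does not divide it. Since $p$ is square-free and coprime to $g$, $p_1$ does not divide $g\,\partial_sp$. By (15), $g\,\partial_sp\ne0$ on the family over some open subset of $U$.

There, the local root $\psi$ satisfies $\operatorname{Re}\psi(v)\le\varphi(\operatorname{Re}v)$, with equality at each $v(a)$. Hence $\psi'(v(a))=\varphi'(a)$, and differentiation gives $\psi''v'=M$. By (13), $v'^*\psi''v'=M-iS$. Since $\psi''$ is symmetric, taking Hermitian parts gives

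$$v'^*(\operatorname{Re}\psi'')\,v'=M\succ0 .$$

These zeros are thus nondegenerate and are not zeros of $g$, a contradiction. ∎

**Lemma 6.3.** For almost every $\bar N$, the polynomial $p$ is nonconstant and all its critical zeros are nondegenerate. For each nonzero law of $(\tilde N_j)$, the randomness is visible for almost every $\bar N$.

*Proof.* Fix a nonzero real tuple $(X_j)$, one nonzero member $X$ of it, and $g=\operatorname{tr}(X\operatorname{adj}P)$. For the first assertion any tuple will do. For the second, take it in the support of the law.

*The hypotheses of Lemma 6.2 hold for almost every $\bar N$.* Let $k$ be the largest degree of the monomials $z^{n_j}$. Homogenize $p$ to degree $qk$ and $g$ to degree $(q-1)k$. If $p$ is constant or a hypothesis fails, there is a nonconstant form $f$ such that one of the following holds:

- $f^2$ divides the homogenization of $p$;
- $f$ divides that homogenization, and the $z$-exponents of $f$ lie in a proper subspace;
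- $f$ divides both homogenizations.

Divisibility is a closed algebraic condition, and $f$ ranges over finitely many projective spaces. So these alternatives define a Zariski closed set of complex tuples $\bar N$. It suffices to find one tuple outside that set.

Choose a basis in which $X$ has no zero diagonal entry; a generic basis has this property. In that basis, take $P=\operatorname{diag}(\pi_1,\dots,\pi_q)$, where $\pi_l=1-\sum_jc_{lj}z^{n_j}$ has generic coefficients. For $r\ge2$, the $\pi_l$ are distinct irreducible polynomials of degree $k$. This is Bertini's theorem [18, Thm. 6.3]: under a polynomial map whose image has dimension at least two, a generic affine hyperplane has a reduced and irreducible preimage. For $r=1$, the $\pi_l$ have simple and pairwise distinct roots. In both cases,

$$p=\prod_l\pi_l,\qquad g=\sum_lX_{ll}\prod_{l'\ne l}\pi_{l'}$$

avoid all three alternatives.

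*From almost every boundary point to the critical one.* For $u=a+\sigma\ell\in\mathbb R^r$, put $u\cdot\bar N=(e^{n_j\cdot u}\bar N_j)_j$. This replaces $P(z)$ by $P(e^uz)$. The critical zeros of the new tuple are the points $e^{-u}z$, where $z$ is a boundary zero of $p$ over $a$. Nondegeneracy is preserved.

Let $\bar N$ satisfy the hypotheses of Lemma 6.2, and let $a$ lie outside the exceptional set of that lemma. Then all critical zeros of $u\cdot\bar N$ are nondegenerate, for every $\sigma$. At $e^{-u}z$, the trace in Definition 2.5, evaluated on $(X_j)$, equals

$$\sum_je^{-\sigma\tau_j}(e^{-a}z)^{n_j}\operatorname{tr}\big(X_j\operatorname{adj}P(z)\big).$$

The $\tau_j$ are distinct and $g(z)\ne0$, so this is nonzero for almost every $\sigma$. A nonzero value at a point of the support implies visibility.

Let $Z$ be the set of tuples for which the assertion in question fails. We have shown that, for almost every $\bar N$, $u\cdot\bar N\notin Z$ for almost every $u$. The function $\lambda_{\rm alg}$ is Borel, being an abscissa of convergence. So the sets involved are built from projections of Borel sets and their complements, and are Lebesgue measurable. By Fubini's theorem, there is a $u$ such that $u\cdot\bar N\notin Z$ for almost every $\bar N$. The map $\bar N\mapsto u\cdot\bar N$ is linear and invertible, so $Z$ is a null set. ∎
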